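\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\NN}{\mathcal N}
\newcommand{\HH}{\mathcal H}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cum}{Cum}
\DeclareMathOperator{\Corr}{Corr}

\title{Recovering Dense Nonuniform Planted Partitions via Weighted Projection, with a Matching Low-Degree Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A \emph{planted partition} hides clusters of sizes $s_1 \ge \ldots \ge s_k$ in a random graph on $n$ vertices, with edge probability $p$ inside clusters and $q<p$ between them. For $q$ bounded away from $0$ and $1$ and for arbitrary cluster sizes, we identify the constant that governs recovery. This constant $c(\pi) \in [e^{-1/2},1]$ is given by an explicit recursion in the proportions $\pi_i=s_i/n$. Let $\mu=(p-q)/\sqrt{q(1-q)}$ and assume $\mu^2n \ge n^{\Omega(1)}$. If $s_1 \ge (1+\epsilon)c(\pi)\sqrt n/\mu$, a polynomial-time algorithm that knows only $p$ and $q$ recovers the largest cluster exactly. If $s_1 \le (1-\epsilon)c(\pi)\sqrt n/\mu$, the labels are independent, and $\mu \le n^{-\Omega(1)}$, then all polynomials of degree $n^\delta$, for some $\delta>0$, have vanishing correlation with every cluster. Both statements apply again, under the same assumptions, each time a cluster is deleted.

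The constant equals $1$, the Kesten--Stigum value, only when all sizes are equal. It tends to $e^{-1/2}$ for a single cluster among singletons, and every value in between occurs as a limit.
\end{abstract}

\section{Introduction}

The \emph{planted partition problem} asks for the hidden clusters $C_1,\ldots,C_k$ of a random graph in which pairs from a common cluster are adjacent with probability $p$ and all other pairs with probability $q<p$. Cole~\cite{Cole} solved it by \emph{iterated projection}, for constant $p$ and $q$, when all clusters have size $\Omega(\sqrt n)$ and any two sizes are either nearly equal or $\Omega(\sqrt n)$ apart. His algorithm finds one large cluster from a spectral projector, deletes it, and starts again. Later algorithms dispense with the gaps~\cite{MPZ,ZC}. This leaves the underlying question: for a given list of cluster sizes, exactly how far can efficient recovery go?

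We answer this question for dense graphs, using low-degree polynomials as the model of computation on the negative side. Put $\mu=(p-q)/\sqrt{q(1-q)}$. Suppose that $N$ vertices remain, that $\mu^2N \ge n^{\Omega(1)}$, and that the remaining clusters have proportions $\pi$. Then the critical size for the largest of them is
\[ c(\pi)\,\frac{\sqrt N}{\mu}, \]
with $c(\pi)$ as in Definition~\ref{def:c}. A factor $1+\epsilon$ above this size, we recover the cluster exactly in polynomial time. A factor $1-\epsilon$ below it, if $\mu \le n^{-\Omega(1)}$ and the labels are independent, polynomials of degree $n^\delta$ fail on \emph{every} remaining cluster, even when they are told the deleted ones.

The constant depends on the whole list of sizes, including the clusters that are too small to find, and it is largest when all sizes are equal. So unequal sizes make the largest cluster easier to recover. The degree of a vertex carries some information about the size of its cluster, and message passing increases that information. We use it to weight the vertices before projecting. The lower bound shows that low-degree polynomials cannot improve on the resulting threshold.

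\subsection{Outline}

Section~\ref{sec:problem} defines the problem and Section~\ref{sec:known} reviews earlier work. Section~\ref{sec:general} defines $c(\pi)$. Section~\ref{sec:alg} gives the algorithm and the two main theorems. Section~\ref{sec:rec} studies the recursion behind $c(\pi)$, Sections~\ref{sec:weights}--\ref{sec:recurse} analyze the algorithm, and Section~\ref{sec:lower} proves the lower bound.

\section{The planted partition problem}\label{sec:problem}

Fix constants $\alpha,\epsilon \in (0,1/2)$. All other parameters may depend on $n$. We always assume
\[ \alpha \le q \le 1-\alpha, \qquad q<p\le 1, \qquad \mu:=\frac{p-q}{\sqrt{q(1-q)}}. \]

\begin{defn}[Planted partition models]
Let $s_1 \ge \ldots \ge s_k$ be positive integers with sum $n$. Each $u \in [n]$ has a label $\sigma_u \in [k]$, and $C_i:=\{u:\sigma_u=i\}$. In the \emph{fixed-size model} the labels are arbitrary subject to $|C_i|=s_i$. In the \emph{random-label model} they are independent with $\Pr[\sigma_u=i]=s_i/n$. Given the labels, the graph $\hat G$ contains each edge $uv$ independently, with probability $p$ if $\sigma_u=\sigma_v$ and $q$ otherwise.
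\end{defn}

\begin{prob}
Given $\hat G$, $p$ and $q$, recover as many of $C_1,C_2,\ldots$ as possible.
\end{prob}

For the lower bound we use the framework of Schramm and Wein~\cite{SchW}, and we help the estimator in two ways. We reveal the first $j-1$ clusters. We also give the clusters names: for each $i$ we add a \emph{seed} vertex with known label $i$, joined to the vertices of $[n]$ by the same rule.

\begin{defn}[Low-degree correlation]
In the random-label model, let $i \ge j$ and $x:=\1\{\sigma_1=i\}$. Define
\[ \Corr_D(i,j):=\sup_f \frac{\E[fx]}{\sqrt{\E[f^2]\,\E[x^2]}}, \]
where $f$ ranges over the polynomials of degree at most $D$ in the edge indicators, seed edges included, whose coefficients are arbitrary functions of $C_1,\ldots,C_{j-1}$.
\end{defn}

Knowing $C_i$ would give correlation $1$. Failure at degree $n^{\Omega(1)}$ is a standard form of evidence for computational hardness. It is not a proof that all polynomial-time algorithms fail.

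\section{The uniform case and other earlier work}\label{sec:known}

For equal sizes $s$, iterated projection works when $s=\Omega(\sqrt n)$ and $p,q$ are constant~\cite{CFR}. The sharp benchmark in this case is the Kesten--Stigum bound $\mu s=\sqrt n$. Chin, Mossel, Sohn and Wein~\cite{CMSW} prove that low-degree polynomials fail below it when $k \le n^{1/2-\Omega(1)}$, and they achieve weak recovery above its analogue for sparse graphs.

For one cluster among singletons, message passing reaches $\mu s=\sqrt{n/e}$. This was shown for planted cliques and Gaussian submatrices in~\cite{DM,HWX}, and Sohn and Wein~\cite{SoW} proved the matching low-degree bound. These two thresholds are the extreme values of $c(\pi)$.

For general sizes, the results of~\cite{ACX,Cole} need gaps between sizes. Mukherjee, Peng and Zhang~\cite{MPZ} and Zurek and Chen~\cite{ZC} remove the gaps and cover sparser graphs than we do, but their conditions lose constant and logarithmic factors. For a fixed number of groups, Zhang, Moore and Newman~\cite{ZMN} observed with methods of statistical physics that unequal sizes help.

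Our lower bound has to hold in a regime where message passing learns something nontrivial. Such bounds are known for the rank-one spiked Wigner model with a fixed prior, at constant degree~\cite{MW} and at growing degree~\cite{Li,FJSW}. Here the rank grows polynomially and the prior varies with $n$. Like Li~\cite{Li}, we take cumulants conditional on a Gaussian side channel. His channel is independent of the noise in the matrix. Ours is coupled to that noise, by a variant of the conditioning argument of~\cite{Bol,BM}, and the coupling makes the tree terms negligible.

Several other ingredients are borrowed. The recursion below is the usual state evolution for low-rank estimation~\cite{BM,LKZ}. Our weights come from a cavity iteration of the kind studied in~\cite{CT}. The weighted matrix is a dense relative of the Bethe Hessian~\cite{SKZ}. Projecting held-out rows goes back to~\cite{McS,Vu}.

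\section{Arbitrary cluster sizes}\label{sec:general}

Let $\pi_1 \ge \ldots \ge \pi_k>0$ be a probability vector, and let $Q$ be the Gram matrix of vectors $\phi_1,\ldots,\phi_k$. The \emph{channel} $Q$ draws $\sigma \sim \pi$ and outputs $\phi_\sigma+g$, with $g$ standard Gaussian. Let $m \in \R^k$ be the posterior distribution of $\sigma$ given the output, and put
\[ L_i:=m(i)/\pi_i, \qquad \Psi(Q):=\E[mm^\top]. \]

\begin{defn}[Threshold constant]\label{def:c}
For $\theta>0$ let $\kappa:=\theta/\pi_1$, and define $Q^t=Q^t(\theta)$ by
\[ Q^0=0, \qquad Q^{t+1}=\kappa^2\,\Psi(Q^t). \]
Then
\[ c(\pi):=\sup\{\theta : Q^t_{11}(\theta) \le 1 \textrm{ for all } t\}. \]
\end{defn}

In the application, $\theta=\mu s_1/\sqrt n$, and $Q^t$ describes what $t$ rounds of message passing reveal about one vertex. The next proposition is proved in Appendix~\ref{app}.

\begin{prop}\label{prop:c}
\begin{enumerate}[a)]
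\item If $\pi$ is uniform, then $c(\pi)=1$. For every $\pi$,
\[ 1+\frac14\Big(1-\frac{\sum_i\pi_i^2}{\pi_1}\Big)^2 \le c(\pi)^{-2} \le e. \]
\item Suppose $\pi_2=\ldots=\pi_k$, $\pi_1 \to 0$ and $\pi_2/\pi_1 \to \rho \in [0,1]$. Then $c(\pi)$ tends to the root in $(0,1]$ of $c^2\exp(1-\rho(2-\rho)c^2)=1$.
\end{enumerate}
\end{prop}

To describe what is left after $j-1$ deletions, we write
\[ n_j:=s_j+\ldots+s_k, \qquad \pi^{(j)}:=(s_j,\ldots,s_k)/n_j. \]

\subsection{Notation and definitions}\label{sec:notation}

\begin{itemize}
\item $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ -- the Euclidean, spectral and Frobenius norms. The positive semidefinite order is $\preceq$, and $\lambda_r$ is the $r$th largest eigenvalue.
\item w.o.p.\ -- with overwhelming probability, i.e., with probability $1-n^{-\omega(1)}$.
\item $X \prec a$ -- for each fixed $\tau>0$, $|X| \le n^\tau a$ w.o.p.
\item $X \approx X'$ -- for each fixed $\tau>0$, $|X-X'| \le \tau$ w.o.p.
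\item $Y$ -- the matrix with zero diagonal and $Y_{uv}=(\1\{uv \in \hat G\}-q)/\sqrt{q(1-q)}$. Its principal submatrix on $V$ is $Y[V]$.
\end{itemize}
Implied constants may depend on $\alpha$ and $\epsilon$. Our asymptotic statements concern arbitrary sequences of instances. They are therefore uniform in the instance, may be proved after passing to a subsequence, and may be combined over polynomially many choices. Standard concentration inequalities can be found in~\cite{Ver}.

For fixed labels and a fixed set $V$ of $N \ge n^{\Omega(1)}$ vertices, ``cluster'' means the part of a cluster that lies in $V$. We use the following quantities.
\begin{itemize}
\item $\kappa:=\mu\sqrt N$ and $\theta_C:=\mu|C|/\sqrt N$, so that $|C|/N=\theta_C/\kappa$. The largest $\theta_C$ is $\theta_{\max}$.
\item $\nu_V:=\sum_C\frac{|C|}N\delta_{\theta_C}$ -- the \emph{profile} of $V$.
\item $X:=\frac\mu{\sqrt N}\sum_C\1_C\1_C^\top$. Its nonzero eigenvalues are the $\theta_C$, and $\tr X=\kappa$.
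\item $\langle M\rangle_{CC'}:=\frac\mu{\sqrt N}\1_C^\top M\1_{C'}$.
\end{itemize}
The entries of $Y$ are bounded and independent up to symmetry. Hence there is $b=b(\alpha) \ge 1$ such that w.o.p.
\begin{equation}\label{eq:b}
\|Y[V]/\sqrt N-X\| \le b.
\end{equation}
We put $\Theta:=12b$.

\section{The algorithm}\label{sec:alg}

\begin{defn}[Scheme]
A \emph{scheme} of depth $T$ consists of bounded Lipschitz maps $f_t:\R^{d_t} \to \R^{d_{t+1}}$ for $0 \le t<T$, where $d_0=0$, and a bounded Lipschitz function $w$ on $\R^{d_T}$ with $\inf w>0$. On a set $V$ of $N$ vertices it defines, for $S \subseteq V$ and $u \in V \setminus S$,
\begin{equation}\label{eq:cavity}
h^0_u(S):=0, \qquad h^{t+1}_u(S):=\frac1{\sqrt N}\sum_{v \in V \setminus (S \cup \{u\})}Y_{uv}\,f_t\big(h^t_v(S \cup \{u\})\big).
\end{equation}
Its \emph{weights} are $w_u:=w(h^T_u(\emptyset))$, with average $\bar w$, and its \emph{weighted matrix} is
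\[ H:=Y[V]/\sqrt N-\diag(1/w_u)-\bar wI. \]
\end{defn}

Note that $h^t_u(S)$ depends only on $Y[V \setminus S]$. In Section~\ref{sec:schemes} we fix a depth $T$, a finite list $\mathcal S$ of schemes, and a number $\eta>0$, all depending only on $\alpha$ and $\epsilon$. Let $\psi$ be $0$ on $(-\infty,\eta]$, $1$ on $[2\eta,\infty)$, and linear in between. The matrix $\psi(H)$ is a projector with a soft cutoff, so it needs no eigenvalue gap.

\begin{algorithm}[H]
\caption{Weighted iterated projection}\label{alg}
Given $\hat G$, $p$ and $q$, start with $V=[n]$.
\begin{enumerate}
\item Let $\hat\theta:=\lambda_1(Y[V])/\sqrt{|V|}$.
\item For each pair $u \ne v$ in $V$, let $V':=V \setminus \{u,v\}$, and write
\[ \tau_{uv}(M):=\frac1{\mu\sqrt{|V'|}}\sum_{u',v' \in V'}Y_{uu'}M_{u'v'}Y_{v'v}. \]
\begin{enumerate}[a)]
\item If $\hat\theta \ge 10b$, let $\Pi$ project onto the eigenvectors of $Y[V']/\sqrt{|V'|}$ with eigenvalue above $2b$. Link $u$ and $v$ if $\tau_{uv}(\Pi) \ge \hat\theta/2$.
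\item Otherwise, form the weighted matrix $H$ on $V'$ for each scheme in $\mathcal S$. Link $u$ and $v$ if $\tau_{uv}(\psi(H)) \ge \eta$ for at least one of them.
\end{enumerate}
\item Output the largest connected component of the links, breaking ties by least vertex. Delete it from $V$, and repeat while $|V| \ge 3$.
\end{enumerate}
\end{algorithm}

The algorithm uses $n^{O(T)}$ arithmetic operations and symmetric eigendecompositions. It is not given $k$ or any cluster size. Our main results are the following.

\begin{thm}\label{thm:alg}
Suppose that $\mu^2n_j \ge n^\alpha$ and
\[ s_i \ge (1+\epsilon)\,c(\pi^{(i)})\frac{\sqrt{n_i}}\mu \qquad \textrm{for } i=1,\ldots,j. \]
Then in either model, w.o.p., an initial segment of the output of Algorithm~\ref{alg} consists of true clusters and includes $C_1,\ldots,C_j$.
\end{thm}

\begin{thm}\label{thm:lower}
In the random-label model, suppose that $\mu^2n_j \ge n^\alpha$, $\mu \le n^{-\alpha}$, and
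\[ s_j \le (1-\epsilon)\,c(\pi^{(j)})\frac{\sqrt{n_j}}\mu. \]
Let $D=n^{\alpha/200}$. Then for $n$ sufficiently large in terms of $\alpha$ and $\epsilon$, and every $i \ge j$,
\[ \Corr_D(i,j) \le 2\sqrt{s_i/n_j} \le 2n^{-\alpha/4}. \]
\end{thm}

The estimator $\1\{\sigma_1 \ge j\}$, which ignores the graph, has correlation $\sqrt{s_i/n_j}$. So the first bound in Theorem~\ref{thm:lower} is tight up to the factor $2$.

Theorem~\ref{thm:alg} includes the case of constant $p>q>0$, with no condition on gaps. Theorem~\ref{thm:lower} excludes constant $\mu$, where one should not expect a sharp constant. For planted cliques, guessing a few vertices improves the constant arbitrarily in polynomial time~\cite{AKS}.

\section{The recursion}\label{sec:rec}

Observing the channel $Q+\Delta$ is equivalent to observing the channels $Q$ and $\Delta$ with independent noise. By Jensen's inequality, $\Psi$ is therefore monotone for $\preceq$. Induction gives
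\begin{equation}\label{eq:mono}
Q^t(\theta) \preceq Q^{t+1}(\theta), \qquad Q^t(a\theta) \succeq a^2Q^t(\theta) \quad (a \ge 1).
\end{equation}
Each $Q^t$ is continuous in $\theta$. Hence $Q^t_{11}(\theta) \le (\theta/c(\pi))^2$ for all $t$ whenever $\theta \le c(\pi)$.

\subsection{The largest cluster goes first}

The first lemma explains why Definition~\ref{def:c} looks at only one entry of $Q^t$.

\begin{lemma}\label{lem:order}
Suppose $Q^t_{11} \le 1$. Then $Q^t_{jj} \le Q^t_{ij} \le Q^t_{ii}$ for all $i \le j$. Moreover, in every channel $R \preceq Q^t$,
\begin{equation}\label{eq:moments}
\E[L_i^r] \le e^{r(r-1)/2} \qquad \textrm{for all } i \textrm{ and all } r \ge 1.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $t \ge 1$. Let $a_t:=Q^t_{ii}+Q^t_{jj}-2Q^t_{ij}$, which is nondecreasing in $t$. If $\pi_i=\pi_j$, then $a_t=0$ by induction and the three entries agree. So let $\pi_i>\pi_j$, in which case $a_t \ge a_1=\kappa^2(\pi_i-\pi_j)^2>0$.

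Let the $\phi_l$ have Gram matrix $Q^{t-1}$. Put
\[ \mathcal Z(y):=\sum_l\pi_le^{\langle\phi_l,y\rangle-|\phi_l|^2/2}, \qquad F(z):=\E[1/\mathcal Z(z+g)]. \]
Completing the square gives $\E[L_iL_j]=e^{\langle\phi_i,\phi_j\rangle}F(\phi_i+\phi_j)$. The function $1/\mathcal Z$ is log-concave, and hence so is its Gaussian convolution $F$. Therefore
\begin{equation}\label{eq:cos}
\chi:=\frac{Q^t_{ij}}{\sqrt{Q^t_{ii}Q^t_{jj}}}=e^{-a_{t-1}/2}\frac{F(\phi_i+\phi_j)}{\sqrt{F(2\phi_i)F(2\phi_j)}} \ge e^{-a_t/2}>1-\frac{a_t}2.
\end{equation}
If $Q^t_{ii}=Q^t_{jj} \le 1$, then $\chi=1-a_t/(2Q^t_{ii}) \le 1-a_t/2$, contradicting~\eqref{eq:cos}. So these two entries cannot meet while they are at most $1$. As $\theta \to 0$ their ratio tends to $\pi_i^2/\pi_j^2>1$. Increase $\theta$ continuously to its given value. Taking first $i=1$ and then general $i$, we obtain $Q^t_{jj}<Q^t_{ii} \le 1$.

Let $\rho:=(Q^t_{jj}/Q^t_{ii})^{1/2}<1$. Then $a_t \le 1+\rho^2-2\rho\chi$, and~\eqref{eq:cos} gives $\chi \ge (1+\rho)/2 \ge \rho$. This says $Q^t_{ij} \ge Q^t_{jj}$. The bound $Q^t_{ij} \le Q^t_{ii}$ is Cauchy--Schwarz.

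It follows that $a_t \le Q^t_{ii}-Q^t_{jj} \le 1$. Thus the vectors $\phi_l$ of any channel $R \preceq Q^t$ are pairwise within distance $1$. If $p_l$ is the density of $\phi_l+g$, convexity gives
\[ \E[L_i^r]=\int p_i^r\Big(\sum_l\pi_lp_l\Big)^{1-r} \le \sum_l\pi_l\int p_i^rp_l^{1-r}=\sum_l\pi_le^{r(r-1)|\phi_i-\phi_l|^2/2}. \qedhere \]
\end{proof}

\subsection{Convergence below the threshold}

\begin{lemma}\label{lem:contract}
Suppose $Q^{t+1}_{11} \le \lambda \le 1$ and $0 \preceq R \preceq R+\Delta \preceq Q^t$. Then $\Gamma:=\kappa^2(\Psi(R+\Delta)-\Psi(R))$ satisfies
\[ \|\Gamma\|_F \le \lambda\|\Delta\|_F, \qquad \sqrt{\Gamma_{11}} \le \sqrt{\lambda\Delta_{11}}+e^3\sqrt{\pi_1\|\Delta\|_F}. \]
\end{lemma}

\begin{proof}
Observe the channel $R$, and then the process $s\Delta^{1/2}e_\sigma+B_s$ for $0 \le s \le 1$, where $B$ is a Brownian motion. The posterior $m_s$ is that of the channel $R+s\Delta$. By It\^o's formula, $dm_s=\Sigma_s\Delta^{1/2}d\tilde B_s$, where $\Sigma_s=\diag(m_s)-m_sm_s^\top$ and $\tilde B$ is the innovation Brownian motion. Thus
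\[ \Gamma=\kappa^2\int_0^1\E[\Sigma_s\Delta\Sigma_s]\,ds. \]
We have $0 \preceq \Sigma_s \otimes \Sigma_s \preceq \diag(m_s) \otimes \diag(m_s)$. Also $\kappa^2\E[m_s(i)m_s(j)] \le \max_lQ^{t+1}_{ll} \le \lambda$ by Lemma~\ref{lem:order}. This proves the first bound.

Next, $(\Sigma_s\Delta\Sigma_s)_{11}=m_s(1)^2|\Delta^{1/2}(e_1-m_s)|^2$. Since $\theta^2=Q^1_{11} \le 1$, \eqref{eq:moments} gives
\[ \kappa^2\,\E[m_s(1)^2|m_s|^2]=\theta^2\sum_l\pi_l^2\,\E[L_1^2L_l^2] \le e^6\pi_1. \]
The second bound follows by Minkowski's inequality.
\end{proof}

\begin{lemma}\label{lem:horizon}
There is $T=T(\epsilon)$, independent of $\pi$, such that $\theta \ge (1+\epsilon)c(\pi)$ implies $Q^T_{11}(\theta) \ge 1+\epsilon$.
\end{lemma}

\begin{proof}
Choose $\lambda \in (0,1)$ with $(1+\epsilon/2)^2\lambda^2 \ge 1+\epsilon$. Since $\theta/(1+\epsilon/2)>c(\pi)$, there are $t$ and $\theta' \le \theta/(1+\epsilon/2)$ with $Q^t_{11}(\theta')=\lambda$. Let $\Gamma_s:=Q^{s+1}(\theta')-Q^s(\theta')$. Then $\pi_1\|\Gamma_0\|_F \le \theta'^2 \le 1$. By Lemma~\ref{lem:contract} and induction, for $s<t$,
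\[ \pi_1\|\Gamma_s\|_F \le \lambda^s, \qquad \sqrt{(\Gamma_s)_{11}} \le e^3(s+1)\lambda^{(s-1)/2}. \]
The last bound is square-summable, so $Q^T_{11}(\theta') \ge \lambda^2$ for some $T=T(\lambda)$. Now apply~\eqref{eq:mono}.
\end{proof}

In particular, a bounded number of iterations determines $c(\pi)$ to any fixed accuracy.

\subsection{Choosing the schemes}\label{sec:schemes}

To use compactness, we extend the recursion to measures. Let $\nu$ be a finite nonzero measure on $[0,\Theta]$, and let $K$ be a continuous positive semidefinite kernel on $[0,\Theta]$. Let $\xi$ be a centered Gaussian process with covariance $K$, and put $\mathcal E_x:=e^{\xi_x-K(x,x)/2}$. Define
\[ \Phi_\nu(K)(x,x'):=xx'\,\E\left[\frac{\mathcal E_x\mathcal E_{x'}}{\int\mathcal E_z\,\nu(dz)}\right], \qquad K^0_\nu:=0, \quad K^{t+1}_\nu:=\Phi_\nu(K^t_\nu). \]
If $\nu=\sum_i\pi_i\delta_{\kappa\pi_i}$, then $K^t_\nu(\kappa\pi_i,\kappa\pi_j)=Q^t_{ij}$.

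The kernel $\Phi_\nu(K)$ increases in the order $\preceq$ when $\nu$ decreases. It also increases when $K$ does, by conditional Jensen applied to the convex function $(a,z) \mapsto a^2/z$.

For probability measures $\nu$, the kernel $\Phi_\nu(K)$ is jointly continuous in $(K,\nu)$, with the uniform topology on kernels and the weak topology on measures. To see this, replace the integral by an average over $r$ independent points drawn from $\nu$. All positive and negative moments involved are bounded in terms of $\sup K$, so the error is $O(r^{-1/2})$ uniformly. The resulting expression is the $\nu^{\otimes r}$-integral of a continuous function of finitely many values of $K$, and so is continuous.

Take $T$ from Lemma~\ref{lem:horizon}. By continuity, the set
\[ \mathcal A:=\{(\theta,\nu):\theta \in [0,\Theta],\ \nu \textrm{ a probability measure on } [0,\Theta],\ K^{T+1}_\nu(\theta,\theta) \ge 1+\epsilon\} \]
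is compact.

Given a scheme and a probability measure $\nu$, define laws $P^t_x$ on $\R^{d_t}$ by
\[ P^0_x:=\delta_0, \qquad P^{t+1}_x:=\NN\big(x\,\E^t_x[f_t],\ \E^t_\nu[f_tf_t^\top]\big). \]
Here $\E^t_x$ and $\E^t_\nu$ denote integration against $P^t_x$ and $P^t_\nu:=\int P^t_x\,\nu(dx)$. By induction, $P^t_x$ is weakly continuous in $(x,\nu)$.

\begin{lemma}\label{lem:schemes}
There are $\delta_0 \in (0,1)$ and a finite list $\mathcal S$ of schemes, each with $\delta_0 \le w \le 1/\delta_0$, such that for every $(\theta,\nu) \in \mathcal A$ some scheme in $\mathcal S$ satisfies
\begin{equation}\label{eq:good}
\E^T_\nu[w^2] \le 1-\delta_0, \qquad \theta\,\E^T_\theta[w] \ge 1+\delta_0.
\end{equation}
\end{lemma}

\begin{proof}
Fix $(\theta,\nu) \in \mathcal A$. We claim that $f_0,\ldots,f_{t-1}$ can be chosen so that $P^t_x=\NN(a(x),I)$, where $a$ is continuous and $K'(x,x'):=\langle a(x),a(x')\rangle$ is as close to $K^t_\nu$ as we wish. This is trivial for $t=0$.

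Assume the claim for $t$. The densities $L_x:=dP^t_x/dP^t_\nu$ form a continuous curve in $L^2(P^t_\nu)$, and $xx'\langle L_x,L_{x'}\rangle=\Phi_\nu(K')(x,x')$. This compact curve lies arbitrarily close to a finite-dimensional space of bounded piecewise linear Lipschitz functions. Let the coordinates of $f_t$ be an orthonormal basis of such a space. Then $P^{t+1}_x=\NN(x\langle L_x,f_t\rangle,I)$, and the claim for $t+1$ follows from the continuity of $\Phi_\nu$.

At $t=T$ we may thus arrange that $\theta\|L_\theta\|_{L^2}>1$. Approximate $L_\theta/\|L_\theta\|_{L^2}$ by a bounded piecewise linear Lipschitz function with positive infimum, and scale it down slightly. This gives $w$ with $\E^T_\nu[w^2]<1<\theta\,\E^T_\theta[w]$. These inequalities hold with a uniform margin on a neighborhood of $(\theta,\nu)$, and finitely many such neighborhoods cover $\mathcal A$.
\end{proof}

We set $\eta:=\delta_0^4/(2\Theta)$. This completes the specification of Algorithm~\ref{alg}.

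\section{Distribution of the weights}\label{sec:weights}

In this section and the next, we fix the labels, a scheme in $\mathcal S$, and a set $V$ of $N$ vertices with
\[ \kappa \ge n^{\Omega(1)}, \qquad \theta_{\max} \le \Theta, \qquad \nu_V \to \nu. \]
Write $\theta(u):=\theta_C$ for $u \in C$. We need the distribution of the weights within each cluster, although each cluster is a vanishing fraction of $V$.

\begin{lemma}\label{lem:se}
Let $t \le T$.
\begin{enumerate}[a)]
\item For fixed $r \ge 2$, we have $\|h^t_u(S)-h^t_u(S \cup \{z\})\|_{L^r}=O(N^{-1/2})$, uniformly in $S$ and in distinct $u,z \notin S$.
\item For each fixed bounded Lipschitz $\varphi$ and each deterministic $U \subseteq V$ with $|U| \ge N^{1/4}$,
\[ \frac1{|U|}\sum_{u \in U}\varphi(h^t_u(\emptyset)) \approx \frac1{|U|}\sum_{u \in U}\E^t_{\theta(u)}[\varphi]. \]
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts are trivial for $t=0$, and we use induction.

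a) At time $t+1$ the difference is $O(N^{-1/2})+N^{-1/2}\sum_vY_{uv}\Delta_v$, where
\[ \Delta_v=f_t(h^t_v(S \cup \{u\}))-f_t(h^t_v(S \cup \{u,z\})). \]
The $\Delta_v$ are independent of row $u$ of $Y$, and each has $L^r$ norm $O(N^{-1/2})$. The means of the $Y_{uv}$ contribute at most $\Theta\max_v\|\Delta_v\|_{L^r}$. The centered parts contribute $O(\max_v\|\Delta_v\|_{L^r})$, by Hoeffding's inequality conditional on the $\Delta_v$.

b) Split $U$ into blocks $B$ with $N^{1/4} \le |B| \le 3N^{1/4}$. By a), with an error $\prec N^{-1/4}$ we may replace $h^{t+1}_u(\emptyset)$, for $u \in B$, by
\[ h^{t+1}_u(B \setminus \{u\})=N^{-1/2}\sum_{v \notin B}Y_{uv}f_t(h^t_v(B)). \]
Given $Y[V \setminus B]$, these vectors are independent over $u \in B$. Each is a sum of independent terms of size $O(N^{-1/2})$.

For $u \in C$ the conditional mean is $\mu N^{-1/2}\sum_{v \in C \setminus B}f_t(h^t_v(B)) \approx \theta_C\,\E^t_{\theta_C}[f_t]$. This follows from a) and the inductive hypothesis if $|C| \ge N^{1/4}$, and otherwise both sides are $o(1)$. All but $o(N)$ entries of row $u$ have variance $1$. So the inductive hypothesis on $V$ shows that the conditional covariance is $\approx \E^t_\nu[f_tf_t^\top]$. By the central limit theorem, the conditional expectation of $\varphi$ is $\approx \E^{t+1}_{\theta(u)}[\varphi]$. Hoeffding's inequality within each block finishes the proof.
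\end{proof}

\section{Eigenvalues and eigenvectors of $H$}\label{sec:H}

The weights depend on the noise, so they might create large eigenvalues unrelated to the clusters. A union bound over all possible weights shows that there are few of these.

\begin{lemma}\label{lem:rank}
W.o.p., $\psi(H)$ has rank $O(\kappa)$.
\end{lemma}

\begin{proof}
Form $W$ from $Y[V]$ by replacing each entry inside a cluster with a fresh copy of an entry between clusters. The difference is block diagonal, and $\|(Y[V]-W)/\sqrt N-X\| \prec \kappa^{-1/2}$. The entries of $W$ above the diagonal are independent and bounded, with mean $0$ and variance $1$.

Fix any vector $w \in [\delta_0,1/\delta_0]^V$, and put $H_w:=W/\sqrt N-\diag(1/w_u)-\bar wI$. Suppose first that $W$ is replaced by a GOE matrix. The Sudakov--Fernique inequality, comparing $z^\top Wz$ with $2\langle g,z\rangle$ on the unit sphere, gives
\[ \E\lambda_1(H_w) \le \E\max_{z \in \R^V}\Big(\frac{2\langle g,z\rangle}{\sqrt N}-\sum_u\frac{z_u^2}{w_u}\Big)-\bar w=0. \]
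Removing the diagonal of the GOE matrix changes this by $o(1)$. We now use edge universality~\cite[Corollary~2.6]{BvH}. For a symmetric matrix with arbitrary mean and independent centered parts bounded by $O(N^{-1/2})$, it says that $\E\lambda_1$ is within $O(N^{-1/6}\log^{2/3}N)$ of its value for the Gaussian matrix with the same means and variances. Thus $\E\lambda_1(H_w) \le o(1)$ for our $W$, uniformly in $w$.

Let $r:=\lceil\kappa\rceil$. The sum of the top $r$ eigenvalues of $H_w$ is a convex, $\sqrt{2r/N}$-Lipschitz function of the entries of $W$, and its mean is at most $o(r)$. Talagrand's inequality gives
\[ \Pr[\lambda_r(H_w)>\eta/4] \le e^{-\Omega(rN)}. \]
A net of $e^{O(N)}$ vectors approximates every $H_w$ to within $\eta/8$. Hence w.o.p.\ $\lambda_r(H_w) \le 3\eta/8$ for all $w$ at once. Since $\tr X=\kappa$, at most $2\kappa/\eta$ eigenvalues of $X$ exceed $\eta/2$. The lemma follows from Weyl's inequalities.
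\end{proof}

\begin{lemma}\label{lem:overlap}
For distinct clusters $C,C'$ we have $\langle\psi(H)\rangle_{CC'} \approx 0$. If $\theta_C \to \theta$ and the scheme satisfies~\eqref{eq:good} at $(\theta,\nu)$, then w.o.p.\ $\langle\psi(H)\rangle_{CC} \ge 3\eta/2$.
\end{lemma}

\begin{proof}
Since $|\langle\psi(H)\rangle_{CC'}| \le \sqrt{\theta_C\theta_{C'}}$, we may assume $\theta_C \to \theta>0$ in both claims. Fix $\zeta$ with $\Im\zeta>0$, and let $G:=(\zeta-H)^{-1}$. For a vertex $u$, let $y$ be row $u$ of $Y[V]/\sqrt N$. Let $G^{(u)}$ be the resolvent of the minor of $H$ without $u$, padded with zeros. The Schur complement formulas are
\begin{equation}\label{eq:schur}
\begin{gathered}
G_{uu}^{-1}=\zeta+1/w_u+\bar w-y^\top G^{(u)}y, \qquad (Gz)_u=G_{uu}(z_u+y^\top G^{(u)}z), \\
G=G^{(u)}+Ge_ue_u^\top G/G_{uu}.
\end{gathered}
\end{equation}
Define $\tilde G$ like $G^{(u)}$, but with the weights $w(h^T_v(\{u\}))$ and their average. Then $\tilde G$ is independent of $y$, and $\|\tilde G-G^{(u)}\| \prec N^{-1/2}$ by Lemma~\ref{lem:se}.

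We have $|y|=O(1)$ and $|\E y|=o(1)$. The Hanson--Wright inequality and eigenvalue interlacing give $y^\top G^{(u)}y \approx \tr\tilde G/N \approx \tr G/N$. Therefore
\[ G_{uu} \approx \frac{w_u}{1+\omega_Nw_u}, \qquad \textrm{where } \omega_N:=\zeta+\bar w-\tr G/N. \]
The number $\omega_N$ stays in a compact subset of the upper half-plane. Average over $u$, using Lemma~\ref{lem:se} on a finite net of that set. This gives $F(\omega_N) \approx \zeta$, where
\[ F(\omega):=\omega-\E^T_\nu[w]+\E^T_\nu\Big[\frac w{1+\omega w}\Big]. \]
The equation $F(\omega)=\zeta$ has at most one solution in the upper half-plane. Indeed, taking imaginary parts shows that a solution has $\E^T_\nu|\omega+1/w|^{-2}<1$. Two distinct solutions would satisfy $\E^T_\nu[(\omega+1/w)^{-1}(\omega'+1/w)^{-1}]=1$, contradicting Cauchy--Schwarz. By compactness a solution $\omega(\zeta)$ exists, and $\omega_N \approx \omega(\zeta)$.

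Now let $u \in C$, and allow $C'=C$. Passing through $\tilde G$ and using Hoeffding's inequality,
\[ y^\top G^{(u)}\1_{C'}-\langle G^{(u)}\rangle_{CC'} \prec \sqrt{|C'|/N}=O(\kappa^{-1/2}). \]
By~\eqref{eq:schur}, both $(G\1_{C'})_u/G_{uu}$ and $(G\1_C)_u$ are then $O(1)$ w.o.p. Hence $\langle G^{(u)}\rangle_{CC'} \approx \langle G\rangle_{CC'}$, and
\[ (G\1_{C'})_u \approx G_{uu}\big(\1\{C=C'\}+\langle G\rangle_{CC'}\big). \]
Put $a(\omega):=\theta\,\E^T_\theta[w/(1+\omega w)]$, which is not real when $\Im\omega>0$. Averaging over $u \in C$ with Lemma~\ref{lem:se} and solving, we get
\begin{equation}\label{eq:stieltjes}
\langle G\rangle_{CC'} \approx \1\{C=C'\}\,\frac{a(\omega(\zeta))}{1-a(\omega(\zeta))}.
\end{equation}
The left side is the Stieltjes transform of a signed measure of total variation at most $\Theta$, w.o.p.\ supported in a fixed interval. On that interval, $\psi$ is a uniform limit of linear combinations of resolvent kernels and their conjugates. This proves the first claim. It also shows that $\langle\psi(H)\rangle_{CC} \approx \int\psi\,d\varsigma$, where $\varsigma$ is the positive measure whose Stieltjes transform is the right side of~\eqref{eq:stieltjes}.

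Assume~\eqref{eq:good}. On $[0,\infty)$, the function $a$ decreases from at least $1+\delta_0$ to $0$, and $|a'| \le \Theta/\delta_0^2$. So $a(\omega_*)=1$ for some $\omega_* \ge \delta_0^3/\Theta$. Also $F(0)=0$ and $F' \ge \delta_0$ on $[0,\infty)$, so $\zeta_*:=F(\omega_*) \ge 2\eta$. The local inverse of $F$ at $\zeta_*$ preserves the upper half-plane, and therefore equals $\omega(\zeta)$ there. Taking the residue in~\eqref{eq:stieltjes} shows that $\varsigma$ has an atom at $\zeta_*$ of mass
\[ F'(\omega_*)/|a'(\omega_*)| \ge \delta_0^3/\Theta \ge 2\eta. \]
Since $\psi(\zeta_*)=1$, the second claim follows.
\end{proof}

\section{Recovering the clusters}\label{sec:recurse}

\subsection{A single cluster}

\begin{lemma}\label{lem:single}
Fix the labels and a set $V$ with $\kappa \ge n^{\Omega(1)}$. Suppose that either $\theta_{\max}>11b$, or else $\theta_{\max} \le 11b$ and $(\theta_{\max},\nu_V)$ converges to a point of $\mathcal A$. Then w.o.p.\ one round of Algorithm~\ref{alg} on $V$ outputs the largest cluster, with ties broken by least vertex.
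\end{lemma}

\begin{proof}
It suffices to show that no link joins different clusters and that every pair within a largest cluster is linked. Fix $u \in C$ and $v \in C'$, and let $\langle\cdot\rangle_{CC'}$ refer to $V'$. Rows $u$ and $v$, restricted to $V'$, are independent of each other and of $Y[V']$. Suppose $M$ is a function of $Y[V']$ with $\|M\| \le 1$ and, w.o.p., rank $O(\kappa)$. Splitting each row into its mean and its noise gives
\begin{equation}\label{eq:tau}
\tau_{uv}(M)-\langle M\rangle_{CC'} \prec \frac{\|M\|_F+\mu\sqrt{|C|}+\mu\sqrt{|C'|}}\kappa=O\bigg(\sqrt{\frac{1+\theta_{\max}}\kappa}\bigg).
\end{equation}

By~\eqref{eq:b}, $|\hat\theta-\theta_{\max}| \le b$. The same bound on $V'$ shows that $\Pi$ has rank at most $\kappa/b$ and that $\|(I-\Pi)X(I-\Pi)\| \le 3b$. The matrix with entries $\langle I-\Pi\rangle_{CC'}$ has the same nonzero eigenvalues as $(I-\Pi)X(I-\Pi)$, so these entries are at most $3b$ in absolute value.

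Suppose $\hat\theta \ge 10b$. For $C \ne C'$, \eqref{eq:tau} gives $\tau_{uv}(\Pi) \le 3b+o(\hat\theta)<\hat\theta/2$. Within a largest cluster it gives $\tau_{uv}(\Pi) \ge \hat\theta-4b-o(\hat\theta)>\hat\theta/2$.

If $\hat\theta<10b$, then $\theta_{\max} \le 11b$. In this case the claim follows from~\eqref{eq:tau} and Lemmas~\ref{lem:schemes}, \ref{lem:rank} and~\ref{lem:overlap}, applied to $V'$.
\end{proof}

\subsection{The ``delete and recurse'' step}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
In the random-label model, w.o.p.\ every union of consecutive clusters with expected size $s$ has size within $\sqrt s\log n+\log^2n$ of $s$. In either model, fix labels with this property.

Consider the ideal process which deletes the largest remaining cluster, breaking ties as the algorithm does, until $C_1,\ldots,C_j$ are gone. It visits at most $n$ sets $V$, and these depend only on the labels. By a union bound, it is enough to check that Lemma~\ref{lem:single} applies to each of them along subsequences.

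Fix such a $V$, and let $i \le j$ be the least remaining index. Since $c \ge e^{-1/2}$, we have $\mu^2s_i \ge e^{-1/2}\mu\sqrt{n_i} \ge e^{-1/2}n^{\alpha/2}$. Hence $\kappa \ge n^{\Omega(1)}$, the largest remaining cluster has size $(1+o(1))s_i$, and $N \le (1+o(1))n_i$. We may assume $\theta_{\max} \le 11b$. By Lemma~\ref{lem:horizon}, the pair
\[ \Big(\frac{\mu s_i}{\sqrt{n_i}},\ \sum_{l \ge i}\frac{s_l}{n_i}\,\delta_{\mu s_l/\sqrt{n_i}}\Big) \]
lies in $\mathcal A$. Pass to a subsequence on which it converges to $(\theta,\nu) \in \mathcal A$. In the fixed-size model this pair is $(\theta_{\max},\nu_V)$, up to renumbering clusters of equal size, and we are done.

In the random-label model, some clusters with index above $i$ may already be gone. Pass to a further subsequence on which $\sqrt{N/n_i} \to \rho$ and $\nu_V \to \nu'$. Then $\theta_{\max} \to \theta/\rho$, so $0<\rho \le 1$. Let $\nu''$ be the image of $\nu'$ under $x \mapsto \rho x$. Our assumption on the labels gives $\rho^2\nu'' \le \nu$. By rescaling and the monotonicity of $\Phi$,
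\[ K^{T+1}_{\nu'}(\theta/\rho,\theta/\rho)=K^{T+1}_{\rho^2\nu''}(\theta,\theta) \ge K^{T+1}_\nu(\theta,\theta) \ge 1+\epsilon. \]
Thus $(\theta/\rho,\nu') \in \mathcal A$, as required.
\end{proof}

\section{The lower bound}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. We give the estimator slightly more information about each vertex than message passing could collect. We then build the noise of the matrix out of the noise in this side information, so that the matrix cannot supply the same information a second time. What remains can be bounded by cumulants. Symbols such as $V$, $X$ and $F$ get new meanings in this section.

\subsection{Passing to Gaussian noise}

Condition on $C_1,\ldots,C_{j-1}$ and on all edges that touch them or their seeds. W.o.p.\ $N=(1+o(1))n_j$ vertices remain. Their labels are independent with law $\pi:=\pi^{(j)}$, and we renumber the labels from $1$. We will show that, if vertex $1$ remains, then conditionally
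\begin{equation}\label{eq:goal}
\E[fx] \le (\sqrt e+o(1))\,\pi_i\sqrt{\E[f^2]}.
\end{equation}
Vertex $1$ remains with probability $n_j/n$, and otherwise $x=0$. So~\eqref{eq:goal} implies the theorem by Cauchy--Schwarz. Events of probability $n^{-\omega(1)}$ are negligible here and below, since $\pi_i \ge 1/n$.

We may take $f$ to be multilinear in the normalized edge variables. Given the labels, these variables are independent, with means $0$ or $\mu$. Their variances are at least $v_0:=\min\{1,\frac{p(1-p)}{q(1-q)}\}=1-o(1)$. Replace them by Gaussians with the same means and variance $v_0$. Expanding $f$ in the centered variables shows that $\E[f \mid \sigma]$ is unchanged and $\E[f^2 \mid \sigma]$ does not increase.

After rescaling, which multiplies $\mu$ by $1+o(1)$, it suffices to prove~\eqref{eq:goal} for all polynomials of degree at most $D$ in
\[ Y=\mu ZZ^\top+W \qquad \textrm{and} \qquad \mu Z+W_0. \]
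Here $Z$ has rows $Z_u=e_{\sigma_u}$, and $W_0$ has independent standard Gaussian entries. The matrix $W$ is standard Gaussian in the space $\mathbb S$ of symmetric matrices with inner product $\frac12\tr(SS')$.

Put $\gamma:=1+\epsilon/2$, $\lambda:=(1-\epsilon/2)^2$ and $\kappa:=\mu\sqrt N$. For large $n$ we have $\gamma\kappa\pi_1 \le \sqrt\lambda\,c(\pi)$. From now on, $Q^t$ denotes the recursion $Q^{t+1}=\gamma^2\kappa^2\Psi(Q^t)$. By~\eqref{eq:mono} and Lemma~\ref{lem:order}, $Q^t_{ll} \le \lambda$ for all $t$ and $l$.

\subsection{Constructing the side information}

We describe the side information $y_0,y_1,\ldots$ for one vertex with label $\sigma$. Let $m^t$ be the posterior given $y_0,\ldots,y_{t-1}$, so that $m^0=\pi$, and put $m^{-1}:=0$. Define
\[ \Delta_t:=\gamma\kappa(m^t-m^{t-1}), \qquad \Gamma_t:=\E[\Delta_t\Delta_t^\top]. \]
Take an orthonormal eigenbasis of $\Gamma_t$. For each eigenpair $(a,v)$ with $a \ge \mu^{2/3}$, give the matrix $A_t$ a column $\sqrt a\,v$, and give the random vector $\varphi_t$ an entry $\langle v,\Delta_t\rangle/\sqrt a$. Then let
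\[ y_t:=A_t^\top e_\sigma+g_t, \]
where $g_t$ is a fresh standard Gaussian vector.

The posterior $m^t$ is that of the channel $\tilde Q^t:=\sum_{s<t}A_sA_s^\top$. The $\Delta_t$ are martingale increments, so
\[ \tilde Q^{t+1} \preceq \sum_{s \le t}\Gamma_s=\gamma^2\kappa^2\Psi(\tilde Q^t). \]
By induction, $\tilde Q^t \preceq Q^t$. Lemma~\ref{lem:contract} gives $\|\Gamma_{t+1}\|_F \le \lambda\|\Gamma_t\|_F$, and $\|\Gamma_0\|_F=O(\kappa)$. We can therefore stop at a time $T'=O(\log n)$ with $\|\Gamma_{T'}\| \le \mu^{2/3}$.

Let $m:=m^{T'}$. Let $A$ and $\varphi$ be the concatenations of the $A_t$ and the $\varphi_t$ for $t<T'$, and let $z:=\gamma\kappa m-A\varphi$. Orthogonality of the increments gives
\begin{equation}\label{eq:iso}
\E[\varphi\varphi^\top]=I, \qquad \E[zz^\top] \preceq (T'+1)\mu^{2/3}I.
\end{equation}
Each row of $A$ has norm at most $1$. By~\eqref{eq:moments}, $\tr\tilde Q^{T'}=O(\kappa)$, so $A$ has $O(\kappa\mu^{-2/3})=o(N)$ columns.

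Do this independently for every vertex $u$, obtaining $m_u$, $\varphi_u$ and $z_u$. Let $\HH$ denote all the side information. Given $\HH$, the labels are independent with laws $m_u$. Let $M$ have rows $m_u$, and let $F$ have rows $\varphi_u/\sqrt N$. Apply Gram--Schmidt to the columns of $F$ in order, using any fixed rule to continue if a column is dependent. Call the result $V=[V_0,\ldots,V_{T'-1}]$. The block $V_t$ depends only on the observations before time $t$. Define
\[ P_t:=\sum_{s \le t}V_sV_s^\top, \qquad P:=VV^\top, \qquad R:=\mu M-\gamma^{-1}VA^\top. \]

\begin{lemma}\label{lem:typical}
Let $\rho:=\mu^{1/12}$ and $\beta:=D/\kappa=o(1)$. W.o.p., for all vertices $u$ and labels $l$,
\begin{equation}\label{eq:typical}
m_u(l) \le \beta, \qquad \mu^2\sum_vm_v(l)^2 \le \lambda, \qquad |Re_l| \le \rho, \qquad P_{uu} \le \frac{\rho^3}{\sqrt N}.
\end{equation}
\end{lemma}

\begin{proof}
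By~\eqref{eq:moments}, $m_u(l) \prec \pi_l \le 1/\kappa$, which gives the first bound. Also $\kappa^2|m^t|^2$ is $O(\kappa)$ in every $L^r$. Up to logarithmic factors, it follows that $|z|^2$ is $O(\kappa)$ and $|\varphi|^2$ is $O(\kappa\mu^{-2/3})$ in every $L^r$.

For independent copies $a_u$ of a random vector $a$, the Marcinkiewicz--Zygmund inequality in Hilbert space bounds the $L^r$ norm of $\|\frac1N\sum_ua_ua_u^\top-\E aa^\top\|_F$ by $O(N^{-1/2})$ times that of $|a|^2$. For $a=\gamma\kappa m$ this gives $\gamma^2\mu^2\sum_vm_v(l)^2 \le \lambda+o(1)$ w.o.p., which implies the second bound. For $a=z$ and $a=\varphi$, together with~\eqref{eq:iso}, it gives
\[ \frac1N\sum_uz_u(l)^2 \prec \mu^{2/3}, \qquad \|F^\top F-I\|_F \prec \mu^{1/3}. \]

Write $F=V\Upsilon$, with $\Upsilon$ upper triangular with positive diagonal. Comparing entries,
\[ \|\Upsilon-I\|_F \le \|\Upsilon-\Upsilon^{-\top}\|_F \le \|\Upsilon^{-1}\|\,\|F^\top F-I\|_F \prec \mu^{1/3}. \]
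Now $\gamma R$ is the sum of $(F-V)A^\top$ and the matrix with rows $z_u/\sqrt N$. Hence $|Re_l| \prec \mu^{1/3}=\rho^4$. Finally, w.o.p.\ $P_{uu} \le 2|\varphi_u|^2/N \prec \rho^4/\sqrt N$.
\end{proof}

\subsection{Coupling the side information to the matrix}

Let $G_t$ be the matrix whose rows are the noise vectors $g_t$ of the vertices. Define
\[ B_t(G):=(I-P_t)GV_t^\top+V_tG^\top(I-P_t). \]
This is a partial isometry into $\mathbb S$, with adjoint $B_t^*S=(I-P_t)SV_t$. The ranges of the $B_t$ are mutually orthogonal. Thus $\mathcal P:=\sum_tB_tB_t^*$ is an orthogonal projector on $\mathbb S$, and
\begin{equation}\label{eq:calP}
\|\mathcal PS\|_{\mathbb S}^2=\sum_t\|B_t^*S\|_F^2 \le \|PS\|_F^2.
\end{equation}
With a fresh standard Gaussian $W' \in \mathbb S$, set
\[ W:=\gamma^{-1}\sum_tB_t(G_t)+(I-\gamma^{-2}\mathcal P)^{1/2}W'. \]

This $W$ is standard Gaussian and independent of the labels. Indeed, for fixed $S \in \mathbb S$, integrating out $W'$ gives
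\[ \E[e^{\langle S,W\rangle} \mid \sigma]=e^{\|S\|_{\mathbb S}^2/2}\ \E\Big[\prod_t\exp\Big(\frac{\langle B_t^*S,G_t\rangle}\gamma-\frac{\|B_t^*S\|_F^2}{2\gamma^2}\Big)\,\Big|\,\sigma\Big]. \]
The last expectation is $1$, because $B_t$ is determined by $\sigma$ and $G_0,\ldots,G_{t-1}$. We may therefore use this $W$ in $Y$.

Now condition on a value of $\HH$ satisfying~\eqref{eq:typical}, and put $\bar Z:=Z-M$. The matrices $G_t+ZA_t$ are known. Up to a known additive term, $Y$ therefore equals $X+(I-\gamma^{-2}\mathcal P)^{1/2}W'$, where
\[ X:=\mu\bar Z\bar Z^\top+\Xi+\Xi^\top, \qquad \Xi:=\bar ZR^\top+\gamma^{-1}\sum_tP_t\bar ZA_tV_t^\top. \]
Without the coupling, $\Xi$ would be $\mu\bar ZM^\top$, which is not negligible.

Conditionally, $f$ is a polynomial of degree at most $D$ in the sum of
\[ S:=\big((I-\gamma^{-2}\mathcal P)^{-1/2}X,\ \mu\bar Z\big) \]
and independent standard Gaussian noise. Let $\Cum_d(S)$ be the tensor of conditional joint cumulants of $x$ and $d$ coordinates of $S$, in orthonormal coordinates. For any bounded signal observed in such noise, Schramm and Wein~\cite[Theorem~2.2]{SchW} prove that $\E[fx]^2 \le \E[f^2]\sum_{d \le D}\|\Cum_d(S)\|_F^2/d!$. The term $d=0$ is the squared mean of $x$. In our case this reads
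\begin{equation}\label{eq:SW}
\E[fx \mid \HH]^2 \le \E[f^2 \mid \HH]\Big(m_1(i)^2+\sum_{1 \le d \le D}\frac{\|\Cum_d(S)\|_F^2}{d!}\Big).
\end{equation}

\subsection{Bounding the cumulants}

Fix $\epsilon_1>0$ so small that $\lambda_1:=(1+2\epsilon_1)^4\lambda$ satisfies $(1+\epsilon_1)\lambda_1<1$. We first replace $S$ by variables that each involve at most two vertices. Put $U_{uu}:=0$ and
\[ U_{uv}:=\mu\langle\bar Z_u,\bar Z_v\rangle \quad (u \ne v), \qquad \ell_u:=\big(R\bar Z_u,\ \mu\bar Z_u,\ \mu|\bar Z_u|^2,\ \rho A^\top\bar Z_u\big). \]
By~\eqref{eq:typical}, $|\ell_u|=O(\rho)$ always. Let $\ell$ be the matrix with rows $\ell_u$. We say that $U_{uv}$ \emph{mentions} $u$ and $v$, and that an entry of $\ell_u$ mentions $u$.

A joint cumulant of $x$ and such variables vanishes if some vertex $u \ne 1$ is mentioned exactly once. If the mention is by some $U_{uv}$, then every moment containing that variable is zero, because $\bar Z_u$ is centered. If it is by an entry of $\ell_u$, then that entry is independent of all the other variables.

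\begin{lemma}\label{lem:local}
There is a constant $K$ such that the matrix $J:=[\sqrt{(1+\epsilon_1)/2}\;U,\ K\ell]$ satisfies $\|\Cum_d(S)\|_F \le 2\|\Cum_d(J)\|_F$ for $1 \le d \le D$ and large $n$.
\end{lemma}

\begin{proof}
The formula for $X$ expresses $S$ as a linear function of $(U,\ell)$. We have $(I-\gamma^{-2}\mathcal P)^{-1}=I+\mathcal P/(\gamma^2-1)$. Also $\|\sum_tP_tN_tV_t^\top\|_F^2 \le \sum_t\|PN_t\|_F^2$ for any matrices $N_t$. With~\eqref{eq:calP}, these show that for arbitrary symmetric $U$ and arbitrary $\ell$ the linear function satisfies
\begin{align*}
\|S\|^2 &\le \tfrac{1+\epsilon_1}2\|U\|_F^2+O\big(\|PU\|_F^2+\|\ell\|_F^2+\rho^{-2}\|P\ell\|_F^2\big) \\
&\le \|(I+K\rho^{-1}P)J\|_F^2,
\end{align*}
if $K$ is large enough. So $S$ is the image of $(I+K\rho^{-1}P)J$ under a linear contraction. Cumulants are multilinear, and hence
\[ \|\Cum_d(S)\|_F \le \|(I+K\rho^{-1}P)^{\otimes d}\Cum_d(J)\|_F, \]
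where $P$ acts on the row index of each copy of $J$.

Expand the tensor power, and consider a term in which $P$ acts on $r$ row indices. Fix all the other indices; they mention at most $2d$ vertices. The resulting slice of $\Cum_d(J)$ is supported on the set $\Omega$ of $r$-tuples in which each entry is vertex $1$, or is one of those vertices, or is repeated in the tuple. Such a tuple has at most $r/2$ distinct new entries, so $|\Omega| \le (4d\sqrt N)^r$. On vectors supported on $\Omega$, the squared operator norm of $P^{\otimes r}$ is at most the trace of its principal submatrix on $\Omega$. By~\eqref{eq:typical}, this trace is at most $(4d\rho^3)^r$.

Summing over the terms gives the factor $(1+2K\sqrt{d\rho})^d$. It is at most $2$, since $D^3\rho \to 0$.
\end{proof}

Long paths are where the threshold enters. Let $\Sigma_u:=\diag(m_u)-m_um_u^\top$. For a tuple $\mathbf w=(w_1,\ldots,w_r)$ of vertices, let $\Sigma_{\mathbf w}:=\Sigma_{w_1}\cdots\Sigma_{w_r}$. The next proof uses the conjugation trick of Combes and Thomas~\cite{CoT}.

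\begin{lemma}\label{lem:path}
For all $r \ge 0$, vertices $u,v$ and labels $l,l'$,
\[ \Big(\mu^{2r}\sum_{\mathbf w \in [N]^r}\big((e_l-m_u)^\top\Sigma_{\mathbf w}(e_{l'}-m_v)\big)^2\Big)^{1/2}=O\big(\lambda_1^{r/2}(\1\{l=l'\}+\beta)\big). \]
\end{lemma}

\begin{proof}
By Minkowski's inequality and the bound $m_u(\cdot) \le \beta$, it suffices to prove this with $e_l^\top\Sigma_{\mathbf w}e_{l'}$ inside the square. If $l=l'$, put $\omega:=1$ and $\Lambda:=I$. Otherwise put $\omega:=\epsilon_1/\sqrt\beta \ge 1$, and let $\Lambda$ be diagonal with entry $\omega$ at $l$, entry $1/\omega$ at $l'$, and $1$ elsewhere.

For a vertex $w$, let $a$ be the entrywise square root of $m_w$. It is a unit vector, and $|\Lambda^{\pm1}a-a| \le 2\epsilon_1$. In the factorization
\[ \Lambda\Sigma_w\Lambda^{-1}=\diag(a)\big(I-(\Lambda a)(\Lambda^{-1}a)^\top\big)\diag(a), \]
the middle factor therefore has norm at most $(1+2\epsilon_1)^2$. By Cauchy--Schwarz and~\eqref{eq:typical}, the operator $\mathcal T:=\mu^2\sum_w(\Lambda\Sigma_w\Lambda^{-1})^{\otimes2}$ satisfies
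\[ \|\mathcal T\| \le (1+2\epsilon_1)^4\Big\|\mu^2\sum_w\diag(m_w)^{\otimes2}\Big\| \le \lambda_1. \]
The $((l,l),(l',l'))$ entry of $\mathcal T^r$ is $\omega^4\mu^{2r}\sum_{\mathbf w}(e_l^\top\Sigma_{\mathbf w}e_{l'})^2$. It is at most $\lambda_1^r$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:sum}
$\sum_{1 \le d \le D}\|\Cum_d(J)\|_F^2/d!=o(m_1(i)^2)$.
\end{lemma}

\begin{proof}
Represent each $U_{uv}$ by an edge and each $\ell_u$ by a \emph{mark} at $u$. For a marked multigraph $\mathcal G$, let $\Cum(\mathcal G)$ be the joint cumulant of $x$ and its variables. This is a tensor with one index for each mark. The sum in the lemma is at most
\[ \sum_{\mathcal G}(1+\epsilon_1)^{\#\mathrm{edges}}K^{2\#\mathrm{marks}}\|\Cum(\mathcal G)\|_F^2, \]
over nonempty $\mathcal G$ with at most $D$ edges and marks in total. A term vanishes unless $\mathcal G$ is connected, contains vertex $1$, and mentions each of its other vertices at least twice.

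Call a vertex other than $1$ \emph{interior} if it has degree two and no mark. Suppressing the interior vertices leaves a \emph{skeleton}, possibly with loops. Say it has $\mathsf e$ edges, $\mathsf a$ marks, and $\mathsf v$ vertices besides $1$. Each of these $\mathsf v$ vertices has degree at least three, or has a mark and degree at least one. Hence
\begin{equation}\label{eq:count}
\mathsf v \le \mathsf e, \qquad 3\mathsf v \le 2(\mathsf e+\mathsf a).
\end{equation}

Write $\Cum(\mathcal G)$ as the usual sum, over partitions of its variables, of products of moments. A partition that separates the two edges at an interior vertex contributes zero. In the others, we integrate out the interior vertices. This shows that $\Cum(\mathcal G)$ is the joint cumulant of $x$, the marks, and one variable $\mu^{r+1}\bar Z_u^\top\Sigma_{\mathbf w}\bar Z_v$ for each skeleton edge $uv$, where $\mathbf w$ lists its $r$ interior vertices. The absolute values of the coefficients in the partition formula for this smaller cumulant sum to at most $(D+1)^{\mathsf e+\mathsf a}$.

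Fix one such partition, the positions of the skeleton vertices, and the lengths $r_1,\ldots,r_{\mathsf e}$. The product of moments is a single expectation in which each block has its own independent copy of the labels. Take the Euclidean norm over the indices of the marks and over the tuples $\mathbf w$. Allowing all tuples, with or without repetitions, only increases this norm. By Minkowski's inequality and Lemma~\ref{lem:path}, it is at most
\[ O(\mu)^{\mathsf e}\,O(\rho)^{\mathsf a}\,\lambda_1^{(r_1+\ldots+r_{\mathsf e})/2}\ \E\Big[x\prod_{uv}\big(\1\{\sigma_u=\sigma_v\}+\beta\big)\,\Big|\,\HH\Big], \]
where each factor uses the labels of its own block.

Keep the factors of a spanning tree of the skeleton, and bound the others by $2$. The $\mathsf v$ kept edges form a forest on the copies of the vertices. Integrate out its leaves one at a time, saving for last the copy of vertex $1$ that determines $x$. Each edge contributes at most $2\beta$. So the expectation is at most $2^{\mathsf e}\beta^{\mathsf v}m_1(i)$.

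Now add up the partitions and square. Then sum over the lengths, using $(1+\epsilon_1)\lambda_1<1$, and over the at most $N^{\mathsf v}$ positions. Since $N\beta^2=D^2/\mu^2$, one skeleton shape contributes at most
\[ m_1(i)^2\,O(D^4)^{\mathsf e+\mathsf a}\mu^{2(\mathsf e-\mathsf v)}\rho^{2\mathsf a} \le m_1(i)^2\,O(D^4\rho^{2/3})^{\mathsf e+\mathsf a}. \]
The last step uses $\mu \le \rho$ and~\eqref{eq:count}. There are $O(D^2)^t$ shapes with $\mathsf e+\mathsf a=t$. The total is therefore at most $m_1(i)^2\sum_{t \ge 1}O(D^6\rho^{2/3})^t$, and $D^6\rho^{2/3} \le n^{3\alpha/100-\alpha/18} \to 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By~\eqref{eq:SW} and Lemmas~\ref{lem:typical}, \ref{lem:local} and~\ref{lem:sum}, w.o.p.
\[ \E[fx \mid \HH] \le (1+o(1))\,m_1(i)\sqrt{\E[f^2 \mid \HH]}. \]
By~\eqref{eq:moments}, $\E[m_1(i)^2] \le e\pi_i^2$. Cauchy--Schwarz now gives~\eqref{eq:goal}.
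\end{proof}

\begin{thebibliography}{99}

\bibitem{ACX} N.~Ailon, Y.~Chen, and H.~Xu. Iterative and active graph clustering using trace norm minimization without cluster size constraints. {\em J. Mach. Learn. Res.}, 16, 2015.

\bibitem{AKS} N.~Alon, M.~Krivelevich, and B.~Sudakov. Finding a large hidden clique in a random graph. {\em Random Structures Algorithms}, 13, 1998.

\bibitem{BM} M.~Bayati and A.~Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. {\em IEEE Trans. Inform. Theory}, 57, 2011.

\bibitem{Bol} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. {\em Comm. Math. Phys.}, 325, 2014.

\bibitem{BvH} T.~Brailovskaya and R.~van Handel. Universality and sharp matrix concentration inequalities. {\em Geom. Funct. Anal.}, 34, 2024. Numbering as in arXiv:2201.05142.

\bibitem{CT} W.-K. Chen and S.~Tang. On convergence of the cavity and Bolthausen's TAP iterations to the local magnetization. {\em Comm. Math. Phys.}, 386, 2021.

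\bibitem{CMSW} B.~Chin, E.~Mossel, Y.~Sohn, and A.~S. Wein. Stochastic block models with many communities and the Kesten--Stigum bound. In {\em COLT}, 2025. arXiv:2503.03047.

\bibitem{Cole} S.~Cole. Recovering nonuniform planted partitions via iterated projection. arXiv preprint, 2017.

\bibitem{CFR} S.~Cole, S.~Friedland, and L.~Reyzin. A simple spectral algorithm for recovering planted partitions. {\em Special Matrices}, 5, 2017.

\bibitem{CoT} J.-M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. {\em Comm. Math. Phys.}, 34, 1973.

\bibitem{DM} Y.~Deshpande and A.~Montanari. Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. {\em Found. Comput. Math.}, 15, 2015.

\bibitem{FJSW} D.~Fu, C.~Jones, Y.~Sohn, and A.~S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830, 2026.

\bibitem{HWX} B.~Hajek, Y.~Wu, and J.~Xu. Submatrix localization via message passing. {\em J. Mach. Learn. Res.}, 18, 2018.

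\bibitem{LKZ} T.~Lesieur, F.~Krzakala, and L.~Zdeborov\'a. Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications. {\em J. Stat. Mech.}, 2017.

\bibitem{Li} Z.~Li. Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988, 2026.

\bibitem{McS} F.~McSherry. Spectral partitioning of random graphs. In {\em FOCS}, 2001.

\bibitem{MW} A.~Montanari and A.~S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. {\em Probab. Theory Related Fields}, 191, 2025.

\bibitem{MPZ} C.~S. Mukherjee, P.~Peng, and J.~Zhang. Recovering unbalanced communities in the stochastic block model with application to clustering with a faulty oracle. In {\em NeurIPS}, 2023. arXiv:2202.08522.

\bibitem{SKZ} A.~Saade, F.~Krzakala, and L.~Zdeborov\'a. Spectral clustering of graphs with the Bethe Hessian. In {\em NIPS}, 2014.

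\bibitem{SchW} T.~Schramm and A.~S. Wein. Computational barriers to estimation from low-degree polynomials. {\em Ann. Statist.}, 50, 2022.

\bibitem{SoW} Y.~Sohn and A.~S. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407, 2025.

\bibitem{Ver} R.~Vershynin. {\em High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Vu} V.~Vu. A simple SVD algorithm for finding hidden partitions. {\em Combin. Probab. Comput.}, 27, 2018.

\bibitem{ZMN} P.~Zhang, C.~Moore, and M.~E.~J. Newman. Community detection in networks with unequal groups. {\em Phys. Rev. E}, 93, 2016. arXiv:1509.00107.

\bibitem{ZC} M.~Zurek and Y.~Chen. Gap-free clustering: sensitivity and robustness of SDP. In {\em COLT}, 2024. arXiv:2308.15642.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:c}}\label{app}

a) If $\pi$ is uniform, every entry of $Q^1$ equals $\theta^2$. This channel carries no information, so $Q^t=Q^1$ for all $t \ge 1$, and $c(\pi)=1$.

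For general $\pi$, suppose $\theta^2 \le 1/e$ and $Q^t_{11} \le 1$. Then $Q^{t+1}_{11}=\theta^2\E[L_1^2] \le 1$ by~\eqref{eq:moments}. By induction, $c(\pi)^2 \ge 1/e$.

Now take $\theta=c(\pi)$, so that $\theta^2=Q^1_{11} \le 1$. The channel $Q^1$ outputs the scalar $y=\kappa\pi_\sigma+g$, whose variance is at most $5/4$. With $a:=1-\sum_i\pi_i^2/\pi_1$, we have $\E[(L_1-1)y]=\theta a$. By Cauchy--Schwarz,
\[ 1 \ge Q^2_{11}=\theta^2\,\E[L_1^2] \ge \theta^2\big(1+\tfrac45\theta^2a^2\big) \ge \theta^2\big(1+\tfrac14a^2\big). \]

b) Fix $\theta \in (0,1]$. The measures $\sum_i\pi_i\delta_{\kappa\pi_i}$ converge to $\nu=\delta_{\rho\theta}$. By the continuity shown in Section~\ref{sec:schemes}, $Q^t_{11} \to x_t:=K^t_\nu(\theta,\theta)$ for each $t$. For $t \ge 1$ we have $K^t_\nu(x,\rho\theta)=x\rho\theta$, and hence
\[ x_1=\theta^2, \qquad x_{t+1}=a(\theta)e^{x_t}, \qquad \textrm{where } a(\theta):=\theta^2e^{-\rho(2-\rho)\theta^2}. \]
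The function $a$ is strictly increasing on $[0,1]$, and $a(1) \ge 1/e$. Let $c_* \in (0,1]$ solve $a(c_*)=1/e$.

If $\theta<c_*$, then $x_t<1$ for all $t$. Lemma~\ref{lem:horizon}, applied with arbitrarily small $\epsilon$, gives $\liminf c(\pi) \ge \theta$. If $c_*<\theta \le 1$, then $a(\theta)e^x>x$ for all $x$. So $x_t \to \infty$, and $\limsup c(\pi) \le \theta$. Since $c(\pi) \le 1$ always, we conclude that $c(\pi) \to c_*$. \qed

\end{document}
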